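# Hölder Continuous $P_*$-Maps and Unsolvable Complementarity Problems in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $f$ is continuous and monotone, the complementarity problem for $x+f(x)$ is solvable, in $R^n$ and in $L^2$ alike. In $R^n$, monotonicity can be weakened to the $P_*$-property. We prove that in $L^2(0,1)$ it cannot, even for Hölder exponents arbitrarily close to one. For each $\alpha\in[1/2,1)$, we construct an $\alpha$-Hölder $P_*(\kappa)$-map $f$, with $\kappa$ depending on $\alpha$, for which this problem is strictly feasible but has neither a solution nor an exceptional family of elements. For the same map, the variational inequality on the order interval $[0,1]$ is unsolvable, and the range of $I+f$ is nowhere dense. The exponent one cannot be reached, since the corresponding problems are solvable for Lipschitz $P_*$-maps.

**Key Words.** Nonlinear complementarity problems, $P_*$-maps, exceptional family of elements, Minty–Browder theorem, Hölder continuity.

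## 1. Introduction

Let $H=L^2(0,1)$, ordered pointwise, and let $F:H\to H$ be continuous. The complementarity problem for $F$ asks for an element $x\in H$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

In $R^n$, Karamardian (Ref. 1) proved that a strictly feasible pseudomonotone problem is solvable. Zhao and Han (Ref. 2) obtained the same conclusion for $P_*$-maps, the nonlinear counterparts of the $P_*$-matrices of Ref. 3. Zhao and Isac (Ref. 4) extended it to two larger classes. Their proofs rest on the alternative of Isac, Bulavski, and Kalashnikov (Ref. 5): a continuous problem in $R^n$ has a solution or an exceptional family of elements.

The monotone theory has an infinite-dimensional form which requires no compactness of the map (Refs. 6–8). So do the pseudomonotone and quasimonotone theories (Refs. 9–10), which Ref. 4 generalizes only in $R^n$. The alternative has been carried to Hilbert space under additional hypotheses, such as complete continuity or condition $S_+$; see Refs. 11–12. It is therefore natural to ask whether the $P_*$-property can take the place of compactness, as monotonicity does.

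The most favorable test is $F=I+f$, with $f$ a continuous $P_*$-map. Such an $F$ is a uniform P-function, so solutions are unique and obey a priori bounds independent of the dimension. A solution exists in $R^n$ by a theorem of Moré (Ref. 13), and it exists in $H$ when $f$ is monotone.

We show that existence nevertheless fails in $H$. For every $\alpha\in[1/2,1)$, there are a constant $\kappa$ and an $\alpha$-Hölder $P_*(\kappa)$-map $f$ such that (1), with $F=I+f$, is strictly feasible and has no solution and no exceptional family. The same map shows that the Minty surjectivity theorem and the Browder–Hartman–Stampacchia theorem do not extend to the class of $P_*$-maps. A classical continuation argument gives existence for Lipschitz $f$, so the result cannot be extended to $\alpha=1$. Our constant $\kappa$ is large, and we make no claim about small $\kappa$.

The closest earlier examples that we know concern Nirenberg's problem on continuous expansive maps which are not onto; see Morel and Steinlein (Ref. 14) and Ives and Preiss (Ref. 15). Expansiveness is a condition on norms. The $P_*$-property constrains the pointwise signs of $(x-y)(f(x)-f(y))$, even when $x-y$ is concentrated where these signs are least favorable, and this is the main difficulty here. The idea of moving mass to coordinates on which $x$ hardly depends goes back to Kakutani (Ref. 16).

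Section 2 contains the definitions and the Lipschitz case. Section 3 constructs the map, and Section 4 proves its $P_*$-property. The main theorem is in Section 5, and Section 6 states what remains open.

## 2. $P_*$-Maps in $L^2$

**Definition 2.1.** Compare Ref. 2. Let $\kappa\ge0$. A map $f:H\to H$ is a $P_*(\kappa)$-map if, for all $x,y$, the functions $u=x-y$ and $v=f(x)-f(y)$ satisfy
$$\langle u,v\rangle+\kappa\int (uv)_+\ge0. \tag{2}$$
It is a $P_*$-map if this holds for some $\kappa$.

If (2) holds, then $I+f$ is also a $P_*(\kappa)$-map. It is a uniform P-function in the sense that $(1+\kappa)\int(u(u+v))_+\ge\|u\|^2$.

**Definition 2.2.** See Ref. 5. An exceptional family of elements for $F$ is a family $\{x^r\}_{r>0}$ such that $\|x^r\|\to\infty$ and each $x^r$ solves (1) for $F+\mu_rI$, with some $\mu_r>0$.

Let $K$ be $H$, the cone $\{x\ge0\}$, or the order interval $[0,1]=\{0\le x\le1\}$. Problem $\mathrm{VI}(F,K)$ asks for $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. Equivalently, $F(x)(y-x)\ge0$ almost everywhere for each $y\in K$. For the cone, this is (1).

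**Proposition 2.1.** Let $f$ be a $P_*(\kappa)$-map. If $x_1,x_2$ solve $\mathrm{VI}(I+f-q,K)$ for $q=q_1,q_2$, then
$$\|x_1-x_2\|\le(1+\kappa)\|q_1-q_2\|. \tag{3}$$
If $f$ is Lipschitz, a solution exists for every $q\in H$.

**Proof.** Put $u=x_1-x_2$, $v=f(x_1)-f(x_2)$, and $e=q_1-q_2$. Then $uv\le ue-u^2$ pointwise, and (2) gives (3).

Let $L$ be a Lipschitz constant of $f$, and let $S_t$ be the solution operator for $tf$. Thus $S_0$ is the projection onto $K$. Suppose that $S_t$ is defined everywhere and $0\le s(1+\kappa)L<1$. By (3), $x\mapsto S_t(q-sf(x))$ is a contraction, and its fixed point is $S_{t+s}(q)$. Finitely many steps reach $t=1$. □

## 3. Construction of the Map

Fix $\alpha\in[1/2,1)$. We write $A\lesssim B$ for $A\le CB$, with $C$ depending only on $\alpha$ unless stated otherwise. For integers $j$, put
$$\varepsilon_j=2^{-j},\qquad a_j=\varepsilon_j^\alpha,\qquad w_j=\varepsilon_j^{\alpha-1},\qquad [j]=1+|j|.$$

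Identify $(0,1)$, as a measure space, with the probability space $\Omega$ of a sequence $W$ of independent Brownian motions. Let $\mathcal F_t$ be its filtration and $P_t$ the conditional expectation given $\mathcal F_t$. By the Itô representation theorem (Ref. 17), every $x\in H$ has the form
$$x=\mathbb Ex+\int_0^\infty\dot x(t)\cdot dW_t,\qquad \|x-P_tx\|^2=\int_t^\infty|\dot x(s)|^2ds.$$
Here $|\dot x(s)|$ is the norm in $L^2(\Omega;\ell^2)$, so it is not random. Set
$$\hat x(t)=(\dot x(t),1/t)\in L^2(\Omega;\ell^2)\oplus R,\qquad r_x(t)=\Big(\int_t^\infty|\hat x|^2\Big)^{1/2}.$$
The function $r_x$ decreases continuously and strictly from $\infty$ to $0$. Define the nonrandom time $T_j(x)$ by $r_x(T_j(x))=\varepsilon_j$.

Let $\chi_0(r)=(1-|1+\log_2r|)_+$ and $\chi(r)=r^{\alpha-1}\chi_0(r)$. Both are Lipschitz and supported in $[1/4,1]$. Define
$$b_j(x)=\chi(r_x/\varepsilon_j)\hat x,\qquad B_j(x)=\int\chi(r_x/\varepsilon_j)\dot x\cdot dW,$$
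and define $B_j^0$ like $B_j$, with $\chi_0$ in place of $\chi$. The function $b_j(x)$ is supported in $[T_j(x),T_{j+2}(x)]$. By a change of variables, its $L^2$-norm is $c_0\varepsilon_j$, with $c_0>0$ independent of $x$ and $j$. Also,
$$\sum_jB_j^0(x)=x-\mathbb Ex,\qquad m(x):=\sum_jw_jB_j(x)=\int r_x^{\alpha-1}\dot x\cdot dW.$$

For a pair $x,y$, write $u=x-y$ and $\Delta A=A(x)-A(y)$. Nothing that we construct changes when a constant is added to $x$, so we assume that $u$ is not constant. Put
$$\tau(t)=\|u-P_tu\|,\quad t_j=\min\{T_j(x),T_j(y)\},\quad \tau_j=\tau(t_j),\quad d_j=\min\{\tau_j,\varepsilon_j\},$$
$$\mathcal E=\int_0^\infty(r_x+r_y)^{\alpha-1}|\dot u|^2,\qquad \delta=\mathcal E^{1/(1+\alpha)}.$$
Define $j_0$ by $\varepsilon_{j_0}\le\delta<2\varepsilon_{j_0}$. Note that $|r_x-r_y|\le\tau\le r_x+r_y$.

**Lemma 3.1.** We have $\delta\lesssim\|u\|$ and
$$\tau_j\lesssim\delta\max\{1,(\varepsilon_j/\delta)^{(1-\alpha)/2}\}, \tag{4}$$
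$$\sum_jw_j\tau_jd_j\lesssim\mathcal E, \tag{5}$$
$$\|\Delta B_j\|\le\|\Delta b_j\|\lesssim d_j,\qquad \|\Delta B_j^0\|\lesssim d_j. \tag{6}$$

**Proof.** Let $R=r_x+r_y$. Since $R\ge\tau$, we have $\mathcal E\le\int\tau^{\alpha-1}(-d\tau^2)\lesssim\|u\|^{1+\alpha}$.

For $t\ge t_j$, we have $R\le3\max\{\varepsilon_j,\tau_j\}$. Hence $\mathcal E\gtrsim\max\{\varepsilon_j,\tau_j\}^{\alpha-1}\tau_j^2$, which gives (4). The same bound on $R$ gives
$$\tau_jd_j\le\int\min\{1,3\varepsilon_j/R\}|\dot u|^2 .$$
Since $\sum_jw_j\min\{1,3\varepsilon_j/R\}\lesssim R^{\alpha-1}$, we obtain (5).

For (6), assume that $t_j=T_j(y)$ and write
$$\Delta b_j=\chi(r_x/\varepsilon_j)(\hat x-\hat y)+\big(\chi(r_x/\varepsilon_j)-\chi(r_y/\varepsilon_j)\big)\hat y .$$
Both terms vanish before $t_j$. On $[t_j,\infty)$, the function $\hat y$ has norm $\varepsilon_j$ and $|r_x-r_y|\le\tau_j$. Thus $\|\Delta b_j\|\lesssim\tau_j$. Also $\|\Delta b_j\|\le2c_0\varepsilon_j$. The proof for $\chi_0$ is the same. □

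By (4), $\tau_j\lesssim d_j$ for $j\le j_0$, and $\tau_j\lesssim\delta$ for $j\ge j_0$. Put
$$e_j=\sum_l[j-l]^{-2}\sqrt{w_l}\,d_l,$$
so that $\sum_je_j^2\lesssim\mathcal E$ by (5). Suppose that $V_j\in H$ satisfy
$$P_{t_j}V_j=0,\qquad\|V_j\|\le\min\{a_j,\sqrt{w_j}\,e_j\}. \tag{7}$$
Then $|\langle u,V_j\rangle|\le\tau_j\|V_j\|$. Using the second bound in the minimum for $j\le j_0$ and the first for $j>j_0$, we get
$$\sum_j\|V_j\|\lesssim\delta^\alpha,\qquad\sum_j|\langle u,V_j\rangle|\lesssim\mathcal E. \tag{8}$$
Up to a constant factor, (7) holds for $w_j\Delta B_j$. Hence $m$ is continuous.

**Lemma 3.2.** We have $\langle u,\Delta m\rangle\ge\mathcal E/5$.

**Proof.** The argument is that of Hardy's inequality. By continuity of $m$ and Fatou's lemma, we may assume that $\dot x,\dot y$ vanish for large $t$. For $0\le\theta\le1$, let $z=y+\theta u$, $r=r_z$, and $G(t)=\int_t^\infty\langle\dot z,\dot u\rangle$. Then $\partial_\theta r=G/r$, so
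$$\frac d{d\theta}\langle u,m(z)\rangle=A-(1-\alpha)X,\qquad A=\int r^{\alpha-1}|\dot u|^2,\qquad X=\int r^{\alpha-3}G\langle\dot z,\dot u\rangle.$$
Integration by parts, in which both boundary terms vanish, gives
$$X=\frac{3-\alpha}4\int r^{\alpha-5}|\hat z|^2G^2 .$$
The Cauchy–Schwarz inequality now yields $X^2\le4AX/(3-\alpha)$. Thus the derivative is at least $A(3\alpha-1)/(3-\alpha)\ge A/5$. Finally, $A\ge\mathcal E$ because $r\le r_x+r_y$. □

We next attach Gaussian variables to $x$. Divide the Brownian motions into disjoint infinite families $\mathcal P_j,\mathcal G_j$, indexed by the integers. After a choice of basis, each family defines an isometric Wiener integral for nonrandom functions with values in a separable Hilbert space. We regard $b_j(x)$ as such a function, treating its values as fixed vectors of an abstract Hilbert space.

The formula
$$\vartheta_j(x,y)^2=\sum_l[j-l]^{-4}w_l\|\Delta b_l\|^2$$
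defines a Hilbertian pseudometric, and $\vartheta_j\lesssim e_j$. The Gaussian kernel on a Hilbert space is positive definite (Ref. 18). Hence there are unit vectors $\Psi_j(x)$ in a separable Hilbert space with
$$\langle\Psi_j(x),\Psi_j(y)\rangle=\exp(-\vartheta_j^2/\varepsilon_j^{1+\alpha}).$$
Let $p_j(x)$ be the Wiener integral of $b_j(x)/(c_0\varepsilon_j)$ against $\mathcal P_j$. Let $g_j(x)$ be that of $b_j(x)\otimes\Psi_j(x)/(c_0\varepsilon_j)$ against $\mathcal G_j$. Both are standard normal and depend only on increments in $[T_j(x),T_{j+2}(x)]$. Moreover,
$$\|\Delta p_j\|\lesssim\frac{\|\Delta b_j\|}{\varepsilon_j},\qquad\|\Delta g_j\|\lesssim\frac{\sqrt{w_j}\,e_j}{a_j},\qquad|\mathbb Eg_j(x)g_j(y)|\le e^{-\vartheta_j^2/\varepsilon_j^{1+\alpha}}. \tag{9}$$

Define the nonnegative amplitudes
$$\beta_l(x)=\varepsilon_l^{-1}\sup_{t\ge0}P_t\big(|B_l(x)|+|B_l^0(x)|\big),\qquad\sigma_j(x)=\sum_{l\le j-2}[j-l]^{-2}\beta_l(x).$$
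Then $\beta_l(x)$ is $\mathcal F_{T_{l+2}(x)}$-measurable, and $\sigma_j(x)$ is $\mathcal F_{T_j(x)}$-measurable. Doob's inequality $\|\sup_tP_t|z|\,\|\le2\|z\|$ and (6) give
$$\|\beta_l\|\lesssim1,\qquad\|\sigma_j\|\lesssim1,\qquad\|\Delta\sigma_j\|\lesssim\sum_{l\le j}[j-l]^{-2}\frac{d_l}{\varepsilon_l}\le\frac{\sqrt{w_j}\,e_j}{a_j}. \tag{10}$$

Let $g$ be standard normal. Let $\xi(s)=c\min\{1,(s-2)_+\}$, with $c$ chosen so that $\mathbb E\xi(g)=1$, and put $\zeta=\xi-1$. For a large integer $n$, define $M$, $\lambda$, and $h$ by
$$M=2^{n(1+\alpha)/2},\qquad\mathbb P(|g|\ge\lambda)=M^{-2},\qquad h(s)=\frac Mn\operatorname{sign}(s)\min\{1,(|s|-\lambda)_+\}.$$
Then $1\le\lambda\lesssim\sqrt n$. Given $g\ge\lambda$, the event $g\ge\lambda+1/\lambda$ has probability bounded below. Therefore,
$$\|h(g)\|\le1/n,\qquad\|h'(g)\|\le1/n,\qquad\bar h:=\mathbb E(h(g)\mid g\ge\lambda)\gtrsim M/n^2. \tag{11}$$

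**Definition 3.1.** For integers $i\ge1$ and $n$, to be fixed in this order, put
$$X_j=w_jB_j\,\xi(p_{j+3i}),\qquad Z_j=w_jB_j\,\zeta(p_{j+3i}),\qquad N_j=a_j\sigma_j\,h(g_j),$$
$$\Phi=\sum_j(X_j+N_j)=m+\sum_jZ_j+\sum_jN_j.$$

The terms $N_j$ are small in norm but large on rare events. The terms $X_j$ average to the monotone map $m$, but they vanish on events which we can prescribe. On those events they cannot cancel the $N_j$.

**Lemma 3.3.** The series converge, $\mathbb E\Phi(x)=0$, and $\Phi$ vanishes on constants. With a constant independent of $i$ and $n$,
$$\sum_j|\langle u,\Delta N_j\rangle|\lesssim\mathcal E/n. \tag{12}$$
With constants depending on $i$ but not on $n$, the difference $v=\Delta\Phi$ satisfies
$$\|v\|\lesssim\delta^\alpha\lesssim\|u\|^\alpha,\qquad|\langle u,v\rangle|\lesssim\mathcal E. \tag{13}$$

**Proof.** Each $Z_j$ and $N_j$ is a product $AY$. For some index $l\ge j$, the factor $A(x)$ is $\mathcal F_{T_l(x)}$-measurable, and $Y(x)$ is a centered function of later increments. Thus $P_{t_l}\Delta(AY)=0$, and each product has norm $\lesssim a_j$.

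If $T_l(y)\le T_l(x)$, write $\Delta(AY)=(\Delta A)Y(x)+A(y)\Delta Y$. In each term the two factors are independent, so their norms multiply. The other ordering is symmetric. This gives
$$\|\Delta Z_j\|\lesssim w_j\big(\|\Delta b_j\|+8^i\|\Delta b_{j+3i}\|\big). \tag{14}$$

Join $g_j(x)$ to $g_j(y)$ by a circular arc of standard normal variables. Along the arc, position and velocity are independent, so $\|\Delta h(g_j)\|\le(\pi/2n)\|\Delta g_j\|$. By (9)–(11),
$$\|\Delta N_j\|\lesssim n^{-1}\min\{a_j,\sqrt{w_j}\,e_j\}.$$
Now (8) gives (12) and (13). All terms vanish at $y=0$, so (8) also gives absolute convergence. Every term has mean zero. □

## 4. The $P_*$-Property

By (13), it suffices to show that $\mathbb E(uv)_+$ is at least a fixed multiple of $\mathcal E$ whenever $\langle u,v\rangle<0$. We first show that, in this case, $u$ overlaps the amplitudes of both $x$ and $y$.

**Lemma 4.1.** Fix $s>0$, and put
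$$\omega=\big(P_s(u-P_su)^2\big)^{1/2},\qquad\bar u=\min\{|u|,\omega\},$$
so that $\|\bar u\|\le\|\omega\|=\tau(s)$. If $Y\in L^4$ is centered and independent of $\mathcal F_s$, then
$$|P_s(uY)|\lesssim\|Y\|_4\,\omega^{3/4}(P_s\bar u)^{1/4}. \tag{15}$$
Consequently, for every $\mathcal F_s$-measurable $A\in H$,
$$|\langle u,AY\rangle|\lesssim\|Y\|_4\,(\|A\|\tau(s))^{3/4}\,(\mathbb E|A|\bar u)^{1/4}. \tag{16}$$

**Proof.** Argue conditionally on $\mathcal F_s$. The case $\omega=0$ is trivial, so by homogeneity let $\omega=1$. If $|P_su|\ge2$, Chebyshev's inequality gives $P_s\bar u\ge1/4$, while $|P_s(uY)|\le\|Y\|$. Otherwise $P_su^2\le5$, and splitting at $|u|=1$ gives
$$P_s|u|^{4/3}\le P_s\bar u+5^{2/3}(P_s\bar u)^{1/3}\lesssim(P_s\bar u)^{1/3}.$$
Hölder's inequality yields (15) and then (16). □

**Lemma 4.2.** The integer $i$ can be fixed, depending only on $\alpha$, so that the following holds for all large $n$. If $\langle u,v\rangle<0$, there is an integer $d\ge0$ such that, with $S=2^{d(1-\alpha)/2}\delta$:

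(i) $\vartheta_{j_0}^2\gtrsim\mathcal E/[d]^8$;

(ii) for each $z\in\{x,y\}$, there is an index $l$ with $|l-j_0+d|\lesssim1$ and
$$\mathbb E\big(\min\{|u|,S\beta_l(z)\}\,\beta_l(z)\big)\gtrsim S/[d]^{16}.$$

**Proof.** Let $C_1$ be a sufficiently large constant depending only on $\alpha$, and put
$$L_j=\begin{cases}C_1w_jd_j\tau_{j+3i},&j\le j_0-i,\\ C_1a_j\varepsilon_{j+3i},&|j-j_0|<i,\\ C_1a_j\delta,&j\ge j_0+i.\end{cases}$$
The second and third ranges contribute $O(2^{-i}\mathcal E)$ and $O(2^{-\alpha i}\mathcal E)$ to $\sum L_j$. The first contributes $O(2^{-i(1-\alpha)/2}\mathcal E)$. Indeed, for $j\le j_0-3i$, use $\tau_{j+3i}\lesssim d_{j+3i}$, the Cauchy–Schwarz inequality, and (5). For $j_0-3i<j\le j_0-i$, use $\tau_{j+3i}\lesssim\delta$ and $w_jd_j\lesssim\sqrt{w_j\mathcal E}$.

By these bounds and (4), we can fix $i$ so that, for every pair $x,y$,
$$\sum_jL_j\le\mathcal E/20,\qquad\tau_j\le\varepsilon_{j+3}\quad\text{for }j\le j_0-i. \tag{17}$$
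From now on, constants may depend on this $i$.

For large $n$, the sum in (12) is at most $\mathcal E/10$. If $\langle u,v\rangle<0$, Lemma 3.2 gives $\sum_j|\langle u,\Delta Z_j\rangle|>\mathcal E/10$. Since $\sum_j[j]^{-2}<3$, some $j$ satisfies
$$|\langle u,\Delta Z_j\rangle|\ge L_j+\mathcal E/(60[j-j_0]^2). \tag{18}$$
For $j\ge j_0+i$, the left side is at most $\tau_j\|\Delta Z_j\|\le L_j$. Hence $j<j_0+i$. Put $d=(j_0-j)_+$. Then $\tau_j\lesssim S$, and $w_jS^2$ is comparable to $\mathcal E$. By (14) and (18),
$$w_j\big(\|\Delta b_j\|^2+\|\Delta b_{j+3i}\|^2\big)\gtrsim\mathcal E/[d]^4,$$
which proves (i).

Since (18) is symmetric in $x$ and $y$, it suffices to prove (ii) for $z=x$. We first find $s\ge t_j$ and an admissible $l$ for which the function $\bar u$ of Lemma 4.1 satisfies
$$\mathbb E(\bar u\beta_l(x))\gtrsim S/[d]^8. \tag{19}$$

*Case 1.* $j\le j_0-i$. Take $s=t_{j+3i}$. By (17), both $r_x(s)$ and $r_y(s)$ are at most $\varepsilon_{j+2}$. Thus $B_j(x)$ and $B_j(y)$ are $\mathcal F_s$-measurable. Write
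$$\Delta Z_j=w_jB_j(x)Y+w_j(\Delta B_j)\,\zeta(p_{j+3i}(y)),\qquad Y=\Delta\zeta(p_{j+3i}).$$
The pairing of the second term with $u$ is at most $L_j$ in absolute value. The variable $Y$ is centered and independent of $\mathcal F_s$. Since $\Delta p_{j+3i}$ is Gaussian, (9) gives $\|Y\|_4\lesssim S/\varepsilon_j$. By (16) and (18),
$$\mathcal E/[d]^2\lesssim w_jS^{7/4}\big(\mathbb E\bar u\beta_j(x)\big)^{1/4}.$$
This is (19) with $l=j$.

*Case 2.* $|j-j_0|<i$. Now $S,\delta,\varepsilon_j$ are comparable and $d\lesssim1$. By (18), one of two subcases occurs.

*Subcase 2a.* $|\langle u,Z_j(x)\rangle|\gtrsim\mathcal E$. Apply (16) with $s=T_{j+3i}(x)$, $A=B_j(x)$, and $Y=\zeta(p_{j+3i}(x))$. This gives (19) with $l=j$.

*Subcase 2b.* $|\langle u,Z_j(y)\rangle|-L_j\gtrsim\mathcal E$. Take $s=T_{j+3i}(y)$, and put
$$Q=|P_s(u\,\zeta(p_{j+3i}(y)))|,\qquad\Gamma=P_s|x-P_sx|.$$
Since $\zeta$ is bounded, $Q\le C\Gamma+CP_s|y-P_sy|$, and the last term has norm at most $C\varepsilon_{j+3i}$. Hence
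$$|\langle u,Z_j(y)\rangle|\le c_0a_j\|Q\|\le c_0a_j\|\min\{Q,C\Gamma\}\|+L_j,$$
so $\|\min\{Q,C\Gamma\}\|\gtrsim\delta$. By (15),
$$\min\{Q,C\Gamma\}\lesssim\Gamma^{1/5}Q^{4/5}\lesssim(\Gamma P_s\bar u)^{1/5}\omega^{3/5}.$$
Hölder's inequality and $\|\omega\|\lesssim\delta$ now give $\mathbb E(\Gamma\bar u)\gtrsim\delta^2$.

We have $r_x(s)\le r_y(s)+\tau(s)\lesssim\delta$. Expanding $x-\mathbb Ex=\sum_lB_l^0(x)$ therefore gives
$$\Gamma\le2\sum_{l\ge j_0-C}\varepsilon_l\beta_l(x).$$
Each $\mathbb E(\bar u\beta_l(x))$ is $O(\delta)$. Thus, for a large constant $C'$, the indices $l>j_0+C'$ account for at most half of the lower bound on $\mathbb E(\Gamma\bar u)$. One of the remaining indices satisfies (19).

To finish, write $\beta=\beta_l(x)$ and $\mathbb E(\bar u\beta)\ge\gamma S$, where $\gamma=c/[d]^8$. Recall that $\|\bar u\|\le CS$, and let $R=\max\{1,2C^2/\gamma\}$. The set $\{\bar u>RS\beta\}$ contributes at most $\|\bar u\|^2/(RS)\le\gamma S/2$. Outside it, $\bar u\le R\min\{|u|,S\beta\}$. This proves (ii). □

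The next lemma isolates a single term $N_J(x)$ by conditioning on a rare event.

**Lemma 4.3.** Let $J$ and $k\ge1$ be integers, and suppose that $T:=T_J(x)\ge T_J(y)$. Put $\rho=\mathbb Eg_J(x)g_J(y)$. Then $\|v-P_Tv\|\lesssim a_J$. For each $\mathcal F_T$-measurable $\eta:\Omega\to\{-1,1\}$, there is a function $D_\eta$ with
$$0\le D_\eta\lesssim M^22^{k/10},\qquad P_TD_\eta=1, \tag{20}$$
such that every $\mathcal F_T$-measurable $\psi\in H$ satisfies
$$\mathbb E(D_\eta\psi v)=\Lambda(\psi)+a_J\bar h\,\mathbb E(\eta\psi\sigma_J(x))+O\big(a_JM\|\psi\|(2^{-k/3}+|\rho|)\big). \tag{21}$$
Here $\Lambda(\psi)$ does not depend on $\eta$, and $|\Lambda(\psi)|\lesssim\|\psi\|(\|v\|+a_J)$. If $y=0$, the term $|\rho|$ can be omitted.

**Proof.** Call a pair $(j,z)$, with $z\in\{x,y\}$, *suppressed* if $j\le J+k$ and $T_{j+3i}(z)\ge T$. Such a pair has $j\ge J-3i$. Let $\Omega_0$ be the event that $p_{j+3i}(z)\le2$ for all suppressed pairs. Different indices use independent families, and $2\mathbb P(g>2)<0.05$. Hence
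$$\mathbb P(\Omega_0)\ge0.95^{k+3i+1}\gtrsim2^{-k/10}.$$
The event $\Omega_0$ is independent of the $\sigma$-field generated by $\mathcal F_T$ and all the $\mathcal G_j$. Define
$$D=D_\eta=\frac{2M^2}{\mathbb P(\Omega_0)}\,1_{\Omega_0}\,1_{\{\eta g_J(x)\ge\lambda\}}.$$
Then (20) holds, and so $\|D\psi\|\lesssim M2^{k/20}\|\psi\|$.

The terms $X_j(z),N_j(z)$ with $j\le J-3i-2$ are $\mathcal F_T$-measurable. The others have total norm $O(a_J)$, which proves the bound on $v-P_Tv$. The former terms contribute to $\mathbb E(D\psi v)$ an amount which is independent of $\eta$ and at most $\|\psi\|(\|v\|+Ca_J)$ in absolute value. We treat the other terms in five cases.

*Case 1.* $X_j(z)$ with $j\le J+k$. If $(j,z)$ is suppressed, then $DX_j(z)=0$. Otherwise $B_j(z)$ is $\mathcal F_T$-measurable. Integrating first over $g_J(x)$ shows that the contribution does not depend on $\eta$. It is $O(a_j\|\psi\|)$, because $\xi$ is bounded and $P_TD=1$.

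*Case 2.* $X_j(z)$ with $j>J+k$. The total contribution is $O(a_{J+k}\|D\psi\|)$. Since $\alpha\ge1/2$, this is $O(a_JM2^{-k/3}\|\psi\|)$.

*Case 3.* $N_j(z)$ with $j\ne J$. If $T_j(z)\ge T$, then $g_j(z)$ is independent of $(D,\psi,\sigma_j(z))$, and the contribution is zero. Otherwise $N_j(z)$ is measurable for the $\sigma$-field generated by $\mathcal F_T$ and $\mathcal G_j$, given which $D$ has mean one. The contribution is then $\mathbb E(\psi N_j(z))=O(a_j\|\psi\|)$.

*Case 4.* $N_J(x)$. Since $h$ is odd, the contribution is $a_J\bar h\,\mathbb E(\eta\psi\sigma_J(x))$.

*Case 5.* $N_J(y)$. This term vanishes if $y=0$. In general, $\sigma_J(y)$ is $\mathcal F_T$-measurable. Put $g'=g_J(y)-\rho g_J(x)$. Then $D$ has mean one given $\mathcal F_T$ and $g'$. Also,
$$|h(g_J(y))-h(g')|\le(M/n)|\rho g_J(x)|,\qquad P_T(D|g_J(x)|)\lesssim\sqrt n.$$
Hence $\mathbb E(D\psi N_J(y))=\mathbb E(\psi N_J(y))+O(a_JM|\rho|\|\psi\|)$.

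Collecting in $\Lambda(\psi)$ the contributions shown to be independent of $\eta$ gives (21). □

**Theorem 4.1.** If $i$ is fixed as in Lemma 4.2 and $n$ is sufficiently large, then $\Phi$ is a $P_*$-map.

**Proof.** Suppose that $\langle u,v\rangle<0$, and take $d$ and $S$ from Lemma 4.2. Put
$$\nu=n+d,\qquad k=\lceil100\log_2\nu\rceil,\qquad J=j_0+n+k,\qquad U=a_JMS.$$
After exchanging $x$ and $y$ if necessary, $T=T_J(x)\ge T_J(y)$. Take the index $l$ given by Lemma 4.2 for $z=x$. For large $n$, we have $2\le J-l\lesssim\nu$, so $\sigma_J(x)\gtrsim\nu^{-2}\beta_l(x)$.

Let $u_0=P_Tu$. Then $\|u-u_0\|\le2\varepsilon_J\le2S\nu^{-100}$. Define the $\mathcal F_T$-measurable functions
$$\varphi=\min\{1,S\beta_l(x)/|u_0|\},\qquad\psi=\varphi u_0,$$
with $\varphi=1$ where $u_0=0$. Then $\|\psi\|\lesssim S$. By Lemma 4.2(ii) and (11), for large $n$,
$$G:=a_J\bar h\,\mathbb E(|\psi|\sigma_J(x))\gtrsim\nu^{-20}U. \tag{22}$$

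Apply Lemma 4.3 with $\eta=\pm\operatorname{sign}u_0$, where $\operatorname{sign}0=1$, and call the resulting functions $D_\pm$. Since $\vartheta_J^2\ge[J-j_0]^{-4}\vartheta_{j_0}^2$, (9) and Lemma 4.2(i) give
$$|\rho|\le\varepsilon_J^{1+\alpha}/\vartheta_J^2\lesssim\nu^{12}2^{-n-k}.$$
Thus the error in (21) is $O(\nu^{-33}U)$. Next, splitting $v$ into $P_Tv$ and $v-P_Tv$ gives
$$|\mathbb E(D_\pm\varphi(u-u_0)v)|\lesssim\varepsilon_J\big(M2^{k/20}\delta^\alpha+M^22^{k/10}a_J\big)\lesssim\nu^52^{-\nu(1-\alpha)/2}U.$$
In the last step we used $\varepsilon_J\le2^{-n-k}\delta$ and the definitions of $M$ and $S$. Therefore, for large $n$ and uniformly in $d$,
$$\big|\mathbb E(D_\pm\varphi uv)-\Lambda(\psi)\mp G\big|\le G/4,\qquad|\Lambda(\psi)|\lesssim S\delta^\alpha. \tag{23}$$

Let $\bar D$ be the common maximum of $D_+$ and $D_-$, so that $\bar D\lesssim4^n\nu^{10}$. Since $S\delta^\alpha=2^{d(1-\alpha)/2}\mathcal E$, (22) gives
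$$\frac G{S\delta^\alpha}\gtrsim\nu^{-120}2^{n(1-\alpha)/2},\qquad\frac G{\bar D}\gtrsim4^{-n}\nu^{-130}2^{\nu(1-\alpha)/2}\mathcal E. \tag{24}$$

*Case 1.* $d\le n^2$. For large $n$, (23) and (24) give $|\Lambda(\psi)|\le G/4$. Thus $\mathbb E(D_+\varphi uv)\ge G/2$. Since $0\le D_+\varphi\le\bar D$,
$$\mathbb E(uv)_+\ge G/(2\bar D)\ge c_n\mathcal E,$$
where $c_n>0$ depends only on $n$ and $\alpha$.

*Case 2.* $d>n^2$. Subtracting the two relations in (23) gives $\mathbb E|uv|\ge G/\bar D$. By (24), $G/(\bar D\mathcal E)\to\infty$ as $n\to\infty$, uniformly in $d>n^2$. In view of (13), for large $n$,
$$\mathbb E(uv)_+=\tfrac12\big(\mathbb E|uv|+\langle u,v\rangle\big)\ge\mathcal E.$$

None of the lower bounds imposed on $n$ depends on $x,y$. Fix $n$ satisfying them all. Then $\langle u,v\rangle<0$ implies $\mathbb E(uv)_+\ge\min\{c_n,1\}\mathcal E$, and (13) gives (2) for a suitable $\kappa$. □

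## 5. Problems without Solutions

The map $\Phi$ is now fixed.

**Lemma 5.1.** Let $z\in H$ be nonconstant. Let $w,w'\in H$ satisfy $w\ge0$ and
$$\|w-P_tw\|+\|w'-P_tw'\|=O(r_z(t))\quad\text{as }t\to\infty.$$
If $w(\Phi(z)+w')=0$ almost everywhere, then $w=0$.

**Proof.** Here constants may depend on $n,z,w,w'$. Since $r_z\ge r_0$, Lemma 4.3 applies to the pair $(z,0)$. Take $J$ large, $k=\lceil100\log_2J\rceil$, $\eta=\pm1$, and $\psi=P_Tw\ge0$. By (20),
$$0=\mathbb E\big(D_{\pm1}w(\Phi(z)+w')\big)=\mathbb E(D_{\pm1}\psi\Phi(z))+\mathbb E(\psi P_Tw')+O(J^{10}\varepsilon_J).$$
Subtracting the two equations and using (21), we get
$$\mathbb E(\psi\sigma_J(z))=O\big(J^{-33}+J^{10}\varepsilon_J^{1-\alpha}\big).$$
Since $z$ is not constant, some $B_l^0(z)$ is nonzero, and $\beta_l(z)\ge\varepsilon_l^{-1}\mathbb E|B_l^0(z)|>0$. Hence $\sigma_J(z)\ge cJ^{-2}$ almost everywhere, with $c>0$. As $\mathbb E\psi=\mathbb Ew$, letting $J\to\infty$ gives $\mathbb Ew=0$. □

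**Theorem 5.1.** For every $\alpha\in[1/2,1)$, there is a constant $\kappa$ with the following property. For every $\theta>0$, there is a $P_*(\kappa)$-map $f:H\to H$ with
$$\|f(x)-f(y)\|\le\theta\|x-y\|^\alpha\quad\text{for all }x,y\in H,$$
such that $F=I+f$ satisfies:

(i) there is a bounded function $x^0\ge1$ with $F(x^0)\ge1$;

(ii) problem (1) has no solution and no exceptional family of elements, and
$$\inf_{x\in H}\|\min\{x,F(x)\}\|>0;$$

(iii) $\mathrm{VI}(F,[0,1])$ has no solution;

(iv) $F(H)$ is closed and nowhere dense.

**Proof.** Choose $A\in\mathcal F_1$ with $\mathbb P(A)=1/2$, and put
$$x^0=2+1_A,\qquad f(x)=\epsilon\,\Phi(x-x^0)-\tfrac12 .$$
By Theorem 4.1, $f$ is a $P_*(\kappa)$-map, with $\kappa$ independent of $\epsilon>0$. By (13), we can take $\epsilon$ so small that the Hölder bound holds and
$$\|\epsilon\Phi(x-x^0)\|<\tfrac12\quad\text{for }0\le x\le1. \tag{25}$$
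Below, $z=x-x^0$. Note that $x-P_tx=z-P_tz$ for $t\ge1$.

(i) We have $F(x^0)=x^0-1/2\ge1$.

(ii) Let $\mu\ge0$, and suppose that $x$ solves (1) for $F+\mu I$. If $z$ is constant, then $\Phi(z)=0$, which forces $x=1/(2+2\mu)$. This is impossible, because $x^0$ is not constant. If $z$ is not constant, apply Lemma 5.1 with
$$w=x,\qquad w'=((1+\mu)x-1/2)/\epsilon.$$
It gives $x=0$. But $\mathbb EF(0)=-1/2$, so $F(0)\ge0$ fails. Thus there is no solution for any $\mu\ge0$, and in particular there is no exceptional family.

For any $x$, let $r=\min\{x,F(x)\}$. Then $x-r$ solves (1) for $F-q$, where $q=f(x-r)-f(x)$ and $\|q\|\le\theta\|r\|^\alpha$. If $r\to0$ along a sequence, the points $x-r$ form a Cauchy sequence by (3). Their limit solves (1), a contradiction.

(iii) Suppose that $x$ is a solution. If $z$ is constant, then $x=1/2$, which is again impossible. Otherwise take $w=x(1-x)$, so that $wF(x)=0$. Since $w$ is a $1$-Lipschitz function of $x$, we have $\|w-P_tw\|\le\|x-P_tx\|$. By Lemma 5.1, $x$ takes only the values $0$ and $1$. Now $F(x)\ge0$ where $x=0$, and $F(x)\le0$ where $x=1$. Hence $|\epsilon\Phi(z)|\ge1/2$ almost everywhere, contrary to (25).

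(iv) The range is closed by continuity and (3) with $K=H$. Suppose that $F(x)=q$, where $q$ is $\mathcal F_t$-measurable for some finite $t$. Lemma 5.1 with $w=1$ shows that $z$ is constant, so $q-x^0$ is constant. The functions $q$ which are measurable at some finite time, and for which $q-x^0$ is not constant, are dense in $H$. None of them lies in the range. □

**Corollary 5.1.** Let $0<\alpha\le1$. Problem (1) is solvable for $F=I+f$ for every $P_*$-map $f:H\to H$ satisfying a bound of the form
$$\|f(x)-f(y)\|\le L\big(\|x-y\|+\|x-y\|^\alpha\big)$$
if and only if $\alpha=1$.

**Proof.** For $\alpha=1$, use Proposition 2.1. For $\alpha<1$, use Theorem 5.1 with the exponent $\max\{\alpha,1/2\}$. □

**Remark 5.1.** The positive cone of $H$ has empty interior, so strict feasibility is understood in the pointwise sense (i). The empty interior is not the cause of the failure. Statement (iv) involves no constraint, and all three problems are solvable when $f$ is continuous and monotone.

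## 6. Final Remarks

In $L^2$, a continuous $P_*$-map retains the uniqueness and stability estimate (3), but solutions may fail to exist. An extension of the existence theorems of Refs. 2 and 4, or of the alternative of Ref. 5, to the whole class of $P_*$-maps on $L^2$ therefore needs a further hypothesis. The uniform P-property, a bounded feasible set, and Hölder continuity with a fixed exponent below one are not enough, even together.

The constant $\kappa$ in Theorem 5.1 arises from conditioning on rare events, and we have not tried to make it small. Two questions remain open. What is the infimum of the admissible $\kappa$ for a given $\alpha$? Is there a continuous counterexample for every $\kappa>0$?

## References

1. KARAMARDIAN, S., *Complementarity Problems over Cones with Monotone and Pseudomonotone Maps*, Journal of Optimization Theory and Applications, Vol. 18, pp. 445–454, 1976.
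2. ZHAO, Y. B., and HAN, J. Y., *Exceptional Family of Elements for a Variational Inequality Problem and Its Applications*, Journal of Global Optimization, Vol. 14, pp. 313–330, 1999.
3. KOJIMA, M., MEGIDDO, N., NOMA, T., and YOSHISE, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.
4. ZHAO, Y. B., and ISAC, G., *Quasi-$P_*$-Maps, $P(\tau,\alpha,\beta)$-Maps, Exceptional Family of Elements, and Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 105, pp. 213–231, 2000.
5. ISAC, G., BULAVSKI, V., and KALASHNIKOV, V., *Exceptional Families, Topological Degree, and Complementarity Problems*, Journal of Global Optimization, Vol. 10, pp. 207–225, 1997.
6. MINTY, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
7. BROWDER, F. E., *Nonlinear Monotone Operators and Convex Sets in Banach Spaces*, Bulletin of the American Mathematical Society, Vol. 71, pp. 780–785, 1965.
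8. HARTMAN, P., and STAMPACCHIA, G., *On Some Non-Linear Elliptic Differential-Functional Equations*, Acta Mathematica, Vol. 115, pp. 271–310, 1966.
9. COTTLE, R. W., and YAO, J. C., *Pseudomonotone Complementarity Problems in Hilbert Space*, Journal of Optimization Theory and Applications, Vol. 75, pp. 281–295, 1992.
10. HADJISAVVAS, N., and SCHAIBLE, S., *Quasimonotone Variational Inequalities in Banach Spaces*, Journal of Optimization Theory and Applications, Vol. 90, pp. 95–111, 1996.
11. CARBONE, A., and ZABREIKO, P. P., *Some Remarks on Complementarity Problems in a Hilbert Space*, Zeitschrift für Analysis und ihre Anwendungen, Vol. 21, pp. 1005–1014, 2002.
12. ISAC, G., and NÉMETH, S. Z., *REFE-Acceptable Mappings: Necessary and Sufficient Condition for the Nonexistence of a Regular Exceptional Family of Elements*, Journal of Optimization Theory and Applications, Vol. 137, pp. 507–520, 2008.
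13. MORÉ, J. J., *Coercivity Conditions in Nonlinear Complementarity Problems*, SIAM Review, Vol. 16, pp. 1–16, 1974.
14. MOREL, J. M., and STEINLEIN, H., *On a Problem of Nirenberg Concerning Expanding Maps*, Journal of Functional Analysis, Vol. 59, pp. 145–150, 1984.
15. IVES, D., and PREISS, D., *Solution to a Problem of Nirenberg Concerning Expansive Maps*, Proceedings of the American Mathematical Society, Vol. 149, pp. 301–310, 2021.
16. KAKUTANI, S., *Topological Properties of the Unit Sphere of a Hilbert Space*, Proceedings of the Imperial Academy, Tokyo, Vol. 19, pp. 269–271, 1943.
17. REVUZ, D., and YOR, M., *Continuous Martingales and Brownian Motion*, 3rd Edition, Springer, Berlin, 1999.
18. SCHOENBERG, I. J., *Metric Spaces and Positive Definite Functions*, Transactions of the American Mathematical Society, Vol. 44, pp. 522–536, 1938.
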